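# Streaming Quantile Sketches with a Near-Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized comparison-based sketch that stores $s$ items can estimate the rank of a fixed query in a stream of length $n$ with root mean square error $O(n/s)$. Ivkin, Liberty, Lang, Karnin and Braverman improved the hidden constant, and their analysis gives about $6.2\,n/s$. We determine the best possible constant, for large $s$ and $n/s$, to within a factor $\sqrt{6/\pi}<1.39$.

We give an unbiased sketch with error at most $(\sqrt{\pi/8}+o(1))\,n/s\approx0.627\,n/s$. It keeps one weight with each stored item, accepts weighted updates, and has the same guarantee under arbitrary merges. Conversely, every comparison-based sketch, even with unlimited time and side memory, has error at least $(\pi/\sqrt{48}-o(1))\,n/s\approx0.453\,n/s$ on some stream and query. This is $\pi/2$ times the error attainable offline. Space is counted in stored items, and inputs are fixed before the sketch draws its coins.

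## 1 Introduction

Quantiles are the usual description of a distribution that is too large to keep. They appear as latency percentiles, histogram boundaries and candidate splits in decision trees. Systems often hold many sketches at once, so a constant factor in the size of a sketch matters.

Formally, the input is a sequence of $n$ items from an ordered universe, with positive weights of total $W$. In the unweighted problem all weights are $1$ and $W=n$. The rank $R(q)$ of a query $q$ is the total weight of the items smaller than $q$. A sketch returns an estimate $\hat R(q)$, and we write $\mathrm{Err}(q)=\hat R(q)-R(q)$.

We work in the comparison model. A sketch of size $s$ holds at most $s$ items between operations. It can compare them with one another, with the arriving item and with the query. It may record numbers and outcomes of comparisons, but it cannot recover a discarded item. The input and the query are chosen independently of its coins. We measure $\mathbb E\,\mathrm{Err}(q)^2$ for the worst input and query.

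Manku et al. [15], building on Munro and Paterson [16], based a deterministic sketch on *compactors*, and Agarwal et al. [1] randomized them. Deterministic error $\varepsilon n$ is possible with $O(\varepsilon^{-1}\log\varepsilon n)$ items [8], and this is optimal [4, 11]. Karnin, Lang and Liberty [13] (KLL) reached the optimal order $n^2/s^2$ for the mean squared error. Their sketch remains the reference for additive error in this model (see [6, §1.5]), while the gains of [10, 14] use integer or numerical keys. Ivkin et al. [12] attacked the constant with lazy compaction, anti-correlated coins, error spreading and sweeping, and they extended KLL to weighted streams. We know of no earlier lower bound on the constant beyond the offline value $1/12$.

In this paper we ask how far such improvements can go. The table gives the leading constants for large $s$ and $n/s$.

| | mean square, in units of $n^2/s^2$ | root mean square, in units of $n/s$ |
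|---|---|---|
| Bound from the analysis in [12] | $1024/27$ | $6.16$ |
| **New sketch** (Theorem 3.2) | $\pi/8$ | $0.627$ |
| **Lower bound** (Theorem 4.1) | $\pi^2/48$ | $0.453$ |
| Offline optimum | $1/12$ | $0.289$ |

Thus the error bound of [12] can be lowered by a factor of $9.8$, and no comparison-based sketch can lower it by a factor of $13.6$.

The table compares proved bounds, and the bound from [12] is pessimistic for the algorithms of that paper. Our sketch also stores a weight with each item, as the weight-aware compactor of [12] does and plain KLL does not. Finally, with a hard memory limit our analysis needs very large $s$. With a limit on the *expected* size, the constant $\pi/8$ is attained on streams for every $s$ (Theorem 3.1).

## 2 A unified view of compaction

A weighted-sample sketch is a sorted list of items $a_1\le\dots\le a_N$ together with numbers $F_0\le F_1\le\dots\le F_N$. The items cut the universe into *gaps* $0,\dots,N$. A query with exactly $j$ stored items below it lies in gap $j$ and receives the answer $F_j$. The weight of $a_j$ is $w_j=F_j-F_{j-1}$, and $F_0$ is an offset.

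Three operations add no error:

- inserting an item with its true weight;
- uniting two sketches, by joining their lists and adding their offsets;
- deleting an item of weight zero.

All error therefore comes from moving the $F_j$ until two neighbors meet. A compactor holds items of one weight $w$ and moves every second $F_j$ by $\pm w$. This removes half of its items and adds variance up to $w^2$. Anti-correlation and error spreading [12] each halve that variance.

With top capacity $k$ and capacity ratio $\rho\in(1/2,1)$, KLL has size $s\approx k/(1-\rho)$. Appendix A of [12] bounds its variance by $2n^2/(k^2\rho^3(2\rho-1))$. After the two halvings the bound is
$$\frac{1}{2\rho^3(2\rho-1)(1-\rho)^2}\cdot\frac{n^2}{s^2}.$$
The best choice, $\rho=3/4$, gives $1024/27$. This figure does not include the gains from laziness and sweeping.

In a hierarchy of compactors, a query pays separately for every level. Our sketch has no levels, and one movement of the $F_j$ acts on items of all weights at once.

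Taking unbiased steps until a coordinate vanishes is a known device. It underlies the splitting method of Deville and Tillé [5], dependent rounding along alternating paths [7], and structure-aware stream sampling [3]. Our continuous process is a reflection-coupled relative of Arratia's coalescing Brownian motions [2].

## 3 Our Contribution

Throughout, $Z$ is a standard normal variable, and
$$c=\mathbb E|Z|=\sqrt{2/\pi},\qquad x=\frac{W}{cs}.$$
The variance we aim for is $x^2/4=(\pi/8)W^2/s^2$.

### 3.1 Partial compactions

Suppose we move the gaps alternately up and down by $\delta/2$, with a fair coin choosing the direction. The weights change alternately by $+\delta$ and $-\delta$, and every query pays variance $\delta^2/4$. If all weights equal $\delta$, this is an ordinary compaction. It also makes sense for unequal weights, provided none is smaller than $\delta$. We call it a *partial compaction*.

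The *Brownian sketch* takes the limit of small steps. It keeps a clock, initially $0$, and a standard Brownian motion $B$ indexed by that clock. After inserting an item, it advances the clock to the current value of $x^2$. While the clock runs, $dF_j=(-1)^j\,dB/2$. An item is deleted when its weight reaches zero, and the gaps are then renumbered.

**Theorem 3.1.** *Fix any $s>0$ and any weighted stream. After every update, the Brownian sketch stores at most $s$ items in expectation. For every fixed query, $\mathrm{Err}(q)$ is normal with mean $0$ and variance $(\pi/8)W^2/s^2$.*

All deferred proofs are in Appendix A.

### 3.2 Lazy partial compactions

The Brownian sketch samples a continuous process and may exceed its memory limit. Following the lazy rule of [12], we now compact only when memory is full. We also cap the step size and use independent coins in different parts of the list. Fix
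$$0<\eta\le\tfrac1{20},\qquad K=\lceil40\eta^{-4}\rceil,\qquad s\ge K/\eta^2.\tag{1}$$
An insertion is a merge with a one-item sketch. A merge unites the two sketches and then runs Algorithm 1, so $N\le2s$ at all times.

**Algorithm 1 (Reduce).** While $N>s$:

1. If some weight is zero, delete one such item and return to the loop test.
2. Set $\delta=\min(\eta^3x,\ \min_jw_j)$.
3. Split $1,\dots,N$ into $K$ consecutive blocks of sizes $\lfloor N/K\rfloor$ or $\lceil N/K\rceil$. Draw an independent fair sign $\sigma_g$ for each block $g$.
4. Set $\xi_j=(-1)^j\sigma_g$ for $j$ in block $g$, and $\xi_0=\xi_N$.
5. Add $\delta\xi_j/2$ to $F_j$ for $j=0,\dots,N$.

We call lines 2–5 a *step*. A step preserves the total weight $F_N-F_0=W$ and keeps all weights nonnegative. Each weight changes by exactly $\pm\delta$, except that the first weight of a block may stay unchanged.

**Theorem 3.2.** *Assume (1). Build a sketch of total weight $W$ by any sequence of insertions and merges fixed in advance. It stores at most $s$ items, and the following hold.*

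*(a) For every fixed $q$, we have $\mathbb E\,\mathrm{Err}(q)=0$ and*
$$\mathbb E\,\mathrm{Err}(q)^2\le(1+28\eta)\,\frac\pi8\cdot\frac{W^2}{s^2}.$$

*(b) There is an event $\mathcal E$ of probability at least $1-e^{-1/\eta^2}$ such that, for all $q$ and $\lambda>0$,*
$$\Pr\big(\mathcal E\text{ and }|\mathrm{Err}(q)|\ge\lambda W/s\big)\le2\exp\Big(-\frac{4\lambda^2}{\pi(1+30\eta)}\Big).$$

*(c) Each insertion takes $O(\eta^{-10}\log s)$ comparisons and arithmetic operations in expectation.*

For large $s$ the choice $\eta=2s^{-1/6}$ satisfies (1), and the factor in (a) becomes $1+O(s^{-1/6})$. For this choice, (b) implies that with probability $1-o(1)$,
$$\max_q|\mathrm{Err}(q)|\le\Big(\frac{\sqrt\pi}2+o(1)\Big)\sqrt{\ln s}\;\frac Ws.\tag{2}$$
This maximum is the quantity measured in the experiments of [12]. More elaborate variants of KLL [13] have a better dependence on $s$ for it.

### 3.3 A potential for the clock

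Let the clock $\tau$ be the sum of $\delta^2$ over all steps. Every query has variance $\mathbb E\tau/4$, so we need $\tau$ to be at most about $x^2$.

The intuition comes from following one memory slot. Its weight performs a random walk, and at zero the slot is refilled by a new item. The weight therefore resembles $|\sqrt\tau Z|$. If the slots are nearly independent, then $W\approx sc\sqrt\tau$, which means $\tau\approx x^2$. The blocks supply this independence.

For the proof we use Gaussian smoothing, as in Lindeberg's method, and the soft minimum familiar from exponential weights. For $T>0$ define
$$f(w,T)=\mathbb E|w+\sqrt TZ|,\qquad h(w,T)=f(w,T)-c\sqrt T,$$
$$e_T=\frac1{cs}\sum_{j=1}^Nh(w_j,T),\qquad \Phi_T=(\sqrt T+e_T)^2-T=e_T^2+2\sqrt T\,e_T.$$
Informally, $\sqrt T+e_T$ predicts the value of $x$ after $T$ more units of clock time. Then $\Phi_T$ is the clock reading that this prediction allows now. We take a soft minimum over $T$:
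$$\Psi=-\theta\ln\int e^{-\Phi_T/\theta}\,\nu(dT).$$
Here $T_0=\eta^2x^2$ and $\theta=\eta^3x^2$, and $\nu$ is the probability measure with density $T_0/T^2$ on $[T_0,\infty)$.

**Lemma 3.3.** *Assume (1).*

*(i) We have $0\le\Psi\le(1+5\eta)x^2$. Deleting an item of weight zero does not change $\Psi$.*

*(ii) The value of $\Psi+2\eta^3x^2$ for a union of two sketches is at least the sum of its values for the two parts.*

*(iii) If a step of size $\delta$ changes $\Psi$ to $\Psi'$, then, given the state before the step,*
$$\mathbb E\exp\Big(-\frac{\Psi'-\Psi-(1-9\eta)\delta^2}{\theta}\Big)\le1.$$

## 4 Lower bound

Suppose first that the stream is sorted and $n$ is known. The $s$ stored items cut the $n+1$ possible ranks into at most $s+1$ intervals. A uniform query then has mean squared error at least $\big((n+1)^2/(s+1)^2-1\big)/12$. Evenly spaced items with a random offset match this asymptotically. This is the offline constant $1/12$, and arbitrary streams are strictly harder.

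**Theorem 4.1.** *For every $\varepsilon>0$ there is an $s_0$ such that the following holds whenever $s\ge s_0$ and $n\ge s_0s$. Consider any randomized comparison-based sketch that, on every input, stores at most $s$ items in expectation after each update. It may know $n$, be biased, and use unlimited time and side memory. There are an unweighted stream of $n$ distinct items and a query $q$ with*
$$\mathbb E\,\mathrm{Err}(q)^2\ge(1-\varepsilon)\,\frac{\pi^2}{48}\cdot\frac{n^2}{s^2}.$$

The adversary sends sorted batches, placing each one where the sketch is least certain about ranks. This idea comes from the deterministic lower bounds of Hung and Ting [11] and of Cormode and Veselý [4]. Our adversary cannot see the coins, so it follows the largest *expected conditional variance* and randomizes the exact position.

Here is the calculation in outline. Let $V(t)$ be the largest variance after $t$ items. Items inserted at time $y$ inherit variance $V(y)$. At time $t$ they can therefore be thinned only to a spacing of $\sqrt{12(V(t)-V(y))}$. This gives
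$$\int_0^t\frac{dy}{\sqrt{12(V(t)-V(y))}}\le s\qquad\text{for all }t.$$
Equality holds for $V(t)=\pi^2t^2/(48s^2)$, because $\int_0^t(t^2-y^2)^{-1/2}dy=\pi/2$. The same integral gives the size of the Brownian sketch.

Ivkin et al. [12] found shuffled inputs to be the hardest in their experiments. For optimal sketches, long shuffled streams are strictly easier than the worst case. This follows from Theorem 4.1 and the next observation, which is in the spirit of random-order selection [9, 16].

**Proposition 4.2.** *Fix $s\ge2$ and let $n\to\infty$. On a uniformly shuffled stream of $n$ distinct items, with $n$ known, some sketch of size $s$ has mean squared error $(1/12+o(1))\,n^2/(s-1)^2$ for every fixed query. The expectation includes the shuffle.*

## 5 Implementation

Keep the items in a balanced search tree. Each node records four things about its subtree:

- the number of items;
- their total weight;
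- the minimum weight at odd positions and at even positions;
- a pending instruction of the form "add $d$ at odd positions and $-d$ at even positions".

The first three can be recomputed from the children in constant time, using the parity of the left subtree's size. Pending instructions can be composed and pushed down in constant time.

Inserting or deleting an item, finding a lightest item, answering a rank query, and adding an alternating sequence to a range each take $O(\log s)$ operations. A step consists of $K$ range updates and $K$ single updates, so it costs $O(K\log s)$.

The cap $\eta^3x$ may be rounded down to a power of two. This affects only the constant in the running time. For integer input weights, all stored weights are then dyadic numbers of $O(\log(sW))$ bits.

## 6 Conclusion

For large $s$ and $n/s$, the best mean squared error of a comparison-based sketch lies between $\pi^2/48$ and $\pi/8$ times $n^2/s^2$, up to a factor $1+o(1)$. The upper bound also holds with weights and merges.

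The two constants are $(\pi/2)^2/12$ and $(\pi/2)^2/(2\pi)$. The common factor is the cost of streaming. The remaining ratio reflects the uniform errors in the lower bound and the Gaussian errors of our sketch. We do not show that either constant is exact.

We have not tested Algorithm 1, and the parameters in (1) are far from practical. Its update time is bounded in expectation, whereas the sweep-compactor of [12] has a worst-case bound.

## A Missing Proofs

### A.1 Proof of Theorem 3.1

Insertions and deletions do not change $\mathrm{Err}(q)$. While the clock runs, the error changes by $\pm dB/2$ with a predictable sign. By Lévy's characterization, $2\,\mathrm{Err}(q)$ is a standard Brownian motion in clock time. At clock time $x^2$, the error is therefore normal with variance $x^2/4$.

For the same reason, the weight of each item is a standard Brownian motion until it reaches zero. Let $x_i$ be the value of $x$ after $i$ updates, with $x_0=0$. The $i$-th item enters at clock time $x_{i-1}^2$ with weight $w=cs(x_i-x_{i-1})$. By the reflection principle, it survives to clock time $x^2$ with probability
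$$\Pr\Big(|Z|\le\frac{w}{\sqrt{x^2-x_{i-1}^2}}\Big)\le\frac{c^2s\,(x_i-x_{i-1})}{\sqrt{x^2-x_{i-1}^2}}\le c^2s\int_{x_{i-1}}^{x_i}\frac{dy}{\sqrt{x^2-y^2}}.$$
Summing over $i$ bounds the expected size by $c^2s\cdot\pi/2=s$. ∎

### A.2 Proof of Lemma 3.3

Write $f_w,f_{ww},f_{www}$ for derivatives in $w$. For $w\ge0$ we have $f_w(w,T)=\Pr(|Z|\le w/\sqrt T)\in[0,1]$. Hence $0\le h(w,T)\le w$ and $0\le e_T\le x$. For all real $w$,
$$f_{ww}=\frac{c}{\sqrt T}\,e^{-w^2/(2T)}\le\frac c{\sqrt T},\qquad|f_{www}|\le\frac cT.\tag{3}$$
Integrating $(f_w^2)_w=2f_wf_{ww}\le2cT^{-1/2}f_w$ from $0$ gives
$$f_w(w,T)^2\le2c\,T^{-1/2}\,h(w,T)\qquad(w\ge0).\tag{4}$$

**(i)** Since $\Phi_T\ge0$, we have $\Psi\ge0$. The interval $[T_0,4T_0]$ has $\nu$-measure $3/4$, and on it $\Phi_T\le(1+4\eta)x^2$. Thus
$$\Psi\le(1+4\eta)x^2+\theta\ln(4/3)\le(1+5\eta)x^2.$$
Items of weight zero contribute nothing, because $h(0,T)=0$.

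**(ii)** Mark the quantities of the two parts by $1$ and $2$. Both $x$ and $e_T$ are additive, so $\Phi_T\ge\Phi_T^{(1)}+\Phi_T^{(2)}$. Put $\alpha_i=x_i^2/x^2$. Then $\alpha_1+\alpha_2\le1$ and $\theta_i=\alpha_i\theta$, and $\nu\le\nu_i/\alpha_i$ as measures. Hölder's inequality for the probability measure $\nu$ gives
$$e^{-\Psi/\theta}\le\prod_{i=1}^2\Big(\int e^{-\Phi_T^{(i)}/\theta_i}\,d\nu\Big)^{\alpha_i}\le\prod_{i=1}^2\Big(\frac{e^{-\Psi_i/\theta_i}}{\alpha_i}\Big)^{\alpha_i}.$$
Therefore $\Psi\ge\sum_i\big(\Psi_i-\theta_i\ln(1/\alpha_i)\big)$. Now
$$\theta_1\ln(1/\alpha_1)=2\eta^3x_1^2\ln(1+x_2/x_1)\le2\eta^3x_1x_2,$$
and the same bound holds for the second part. The total loss is at most $4\eta^3x_1x_2=2\eta^3(x^2-x_1^2-x_2^2)$, which proves (ii).

**(iii)** Primes denote values after the step. The step does not change $x$, $\theta$ or $\nu$. Fix $T\ge T_0$ and put $S=T+\delta^2$. Then $x\le\sqrt T/\eta$, $\delta\le\eta^2\sqrt T$ and $S\le2T$. Let
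$$\Delta_j=\tfrac\delta2(\xi_j-\xi_{j-1}),\qquad p_j=f_w(w_j,T),\qquad Y=\frac1{cs}\sum_jp_j\Delta_j,\qquad G=\sqrt S+e_S.$$

*The drift.* We have $f(w,S)=\mathbb Ef(w+\delta Z,T)$. Expand this expression and $f(w_j+\Delta_j,T)$ to second order around $w_j$. By (3), $|\Delta_j|\le\delta$ and $\mathbb E|Z|^3<2$,
$$f(w_j+\Delta_j,T)\ge f(w_j,S)+p_j\Delta_j-\frac{c\,(\delta^2-\Delta_j^2)}{2\sqrt T}-\frac{c\,\delta^3}{2T}.$$
At most $K$ indices have $\Delta_j^2\ne\delta^2$. Summing over $j$ and dividing by $cs$ yields
$$e_T'\ge e_S+\frac Ns(\sqrt S-\sqrt T)+Y-\frac{K\delta^2}{2s\sqrt T}-\frac{N\delta^3}{2sT}.$$
Since $s<N\le2s$ and $K\le\eta^2s$, it follows that
$$\sqrt T+e'_T\ge G+Y-\frac{3\eta^2\delta^2}{2\sqrt T}.$$
Also $G\le\sqrt{2T}+x\le2\sqrt T/\eta$. Apply $z^2\ge G^2+2G(z-G)$ with $z=\sqrt T+e_T'$, and use $G^2=S+\Phi_S$. We get
$$\Phi'_T\ge\Phi_S+(1-6\eta)\delta^2+2GY.\tag{5}$$

*The noise.* Set $p_{N+1}=p_1$. Summation by parts gives $2GY=\sum_g\sigma_gy_g$, where
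$$y_g=\frac{G\delta}{cs}\sum_{j\in\text{block }g}(-1)^j(p_j-p_{j+1}).$$
A block has at most $3s/K$ indices, and $(p_j-p_{j+1})^2\le p_j^2+p_{j+1}^2$. By Cauchy–Schwarz,
$$\sum_gy_g^2\le\frac{6\delta^2}{c^2sK}\,(S+\Phi_S)\sum_jp_j^2.$$

We bound the two resulting terms separately. First, $\sum_jp_j^2\le N\le2s$. Second, $u\mapsto\Pr(|Z|\le u)$ is concave and vanishes at $0$, so $p_j\le\sqrt{S/T}\,f_w(w_j,S)\le\sqrt2\,f_w(w_j,S)$. Then (4) gives
$$S\sum_jp_j^2\le4c\sqrt S\sum_jh(w_j,S)=4c^2s\sqrt S\,e_S\le2s\,\Phi_S.$$
Altogether,
$$\sum_gy_g^2\le\frac{24\,\delta^2\Phi_S}{c^2K}\le\eta^4\delta^2\,\Phi_S.$$

Put $\gamma=\eta^4\delta^2/(2\theta)=\eta\delta^2/(2x^2)$, which is less than $1$. The inequality $\cosh u\le e^{u^2/2}$ gives $\mathbb Ee^{-2GY/\theta}\le e^{\gamma\Phi_S/\theta}$. Combining this with (5),
$$\mathbb E\,e^{-\Phi'_T/\theta}\le e^{-(1-6\eta)\delta^2/\theta}\;e^{-(1-\gamma)\Phi_S/\theta}.\tag{6}$$

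*Integration over $T$.* Integrate (6) against $\nu$ and substitute $S=T+\delta^2$. The density changes by a factor of at most
$$(S/T)^2\le e^{2\delta^2/T_0}=e^{2\eta\delta^2/\theta}.$$
By this bound and the concavity of $u\mapsto u^{1-\gamma}$,
$$\mathbb E\,e^{-\Psi'/\theta}\le e^{-(1-8\eta)\delta^2/\theta}\int e^{-(1-\gamma)\Phi_S/\theta}\,\nu(dS)\le e^{-(1-8\eta)\delta^2/\theta}\,e^{-(1-\gamma)\Psi/\theta}.$$
Finally, (i) gives $\Psi\le2x^2$, so $\gamma\Psi\le\eta\delta^2$. This proves (iii). ∎

### A.3 Proof of Theorem 3.2 and of (2)

View the computation as starting from $n$ one-item sketches, which are merged in the prescribed order. Let $X=W/(cs)$ for the final weight $W$, and let $\Theta=\eta^3X^2$. Let $P$ be the sum of $\Psi+2\eta^3x^2$ over all current sketches. By Lemma 3.3, we have $0\le P\le(1+6\eta)X^2$, and unions and deletions never decrease $P$.

**The clock.** For a step, put $D=\Psi'-\Psi-(1-9\eta)\delta^2$. Since $\theta\le\Theta$, Lemma 3.3(iii) and Jensen's inequality give $\mathbb ED\ge0$ and $\mathbb Ee^{-D/\Theta}\le1$, conditionally on the past. Hence $P-(1-9\eta)\tau$ is a submartingale, and $\exp\big(((1-9\eta)\tau-P)/\Theta\big)$ is a supermartingale. Stop after finitely many steps and apply monotone convergence. The total clock satisfies
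$$(1-9\eta)\,\mathbb E\tau\le(1+6\eta)X^2,\qquad\mathbb E\,e^{(1-9\eta)\tau/\Theta}\le e^{(1+6\eta)X^2/\Theta}.$$
For $\eta\le1/20$, the first inequality gives $\mathbb E\tau\le(1+28\eta)X^2$.

Let $\tau^*=(1+30\eta)X^2$ and $\mathcal E=\{\tau\le\tau^*\}$. Since $(1-9\eta)\tau^*\ge(1+7\eta)X^2$, Markov's inequality gives
$$\Pr(\text{not }\mathcal E)\le e^{-\eta X^2/\Theta}=e^{-1/\eta^2}.$$

**Termination and (c).** Apply the submartingale bound to a single call of Reduce, from any state. The expected sum of $\delta^2$ in that call is at most $(1+5\eta)x^2/(1-9\eta)\le3x^2$. So the expected number of steps with $\delta=\eta^3x$ is at most $3\eta^{-6}$.

In any other step, a lightest item has weight $\delta$. Its weight drops to zero with probability at least $1/4$, and a deletion follows. There are therefore at most four such steps per deletion in expectation, and Reduce terminates almost surely. An insertion needs at most one deletion. With the cost per step from Section 5, this proves (c).

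**(a) and (b).** The final error is the sum, over all steps, of $\delta\xi_j/2$, where $j$ is the gap containing $q$ in the sketch being reduced. Given the past, $\delta$ and $j$ are determined and $\xi_j$ is a fair sign. The partial sums form an $L^2$-bounded martingale. Thus $\mathbb E\,\mathrm{Err}(q)=0$ and $\mathbb E\,\mathrm{Err}(q)^2=\mathbb E\tau/4$, which is (a).

Similarly, $\mathbb E\exp(u\,\mathrm{Err}(q)-u^2\tau/8)\le1$ for every real $u$. Taking $u=\pm4a/\tau^*$ gives
$$\Pr(\mathcal E\text{ and }|\mathrm{Err}(q)|\ge a)\le2e^{-2a^2/\tau^*}.$$
With $a=\lambda W/s$, this is (b).

**Inequality (2).** Divide $[0,W]$ into $s$ equal intervals. For each interval containing an attainable rank, select one query with the smallest such rank and one with the largest. Since $\hat R$ is nondecreasing, the error of any query exceeds the largest error among these at most $2s$ queries by at most $W/s$. Apply (b) and a union bound, with
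$$\lambda^2=\tfrac\pi4(1+30\eta)(\ln s+\ln\ln s).$$
The failure probability is $e^{-1/\eta^2}+O(1/\ln s)=o(1)$. ∎

### A.4 Proof of Theorem 4.1

We first prove a discrete form of the integral inequality in Section 4.

**Lemma A.1.** *Let $0=u_0<u_1<\dots<u_L$. Suppose that $\sum_{i=0}^{t-1}(u_t-u_i)^{-1/2}\le\beta$ for all $1\le t\le L$. Then, for every integer $1\le r<L$,*
$$u_L\ge(L^2-r^2)\,\arcsin^2(1-1/r)\,/\,\beta^2.$$

*Proof.* Put $A=u_L/(L^2-r^2)$, and let $t$ minimize $u_t-At^2$ over $0\le t\le L$. The minimum is at most $u_L-AL^2=-Ar^2$. Since $u_t\ge0$, we have $t\ge r$. Minimality gives $u_t-u_i\le A(t^2-i^2)$ for all $i<t$. Hence
$$\beta\sqrt A\ge\sum_{i=0}^{t-1}\frac1{\sqrt{t^2-i^2}}\ge\int_0^{t-1}\frac{dy}{\sqrt{t^2-y^2}}=\arcsin(1-1/t)\ge\arcsin(1-1/r).\qquad∎$$

**The input.** Let $L$ be a large integer depending on $\varepsilon$, and assume $s\ge L^4$ and $n\ge Ls$. Put $\ell=\lfloor n/L^3\rfloor$. The stream begins with $n-L^3\ell$ padding items, larger than all later items and the query. They play no further role.

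Then come $L$ *batches* of $L^2\ell$ items, each sent in increasing order. The indices $1,\dots,L^2\ell$ of each batch are divided into $L^2$ *windows* of $\ell$ consecutive indices.

After batch $t$, the adversary selects a window $I_t$, not selected before, from one of the batches $1,\dots,t$. It draws an index $U_t$ uniformly from $I_t$, independently of everything else. All of batch $t+1$ is placed immediately above the item with index $U_t$ in that batch, which we call the *parent* of batch $t+1$. The query is a one-item batch $L+1$, placed by the same rule.

The windows are chosen deterministically, as follows. Consider an unselected window $I$ after batch $t$. The outcomes of the tests "$p\le U$", where $p$ ranges over the stored indices of its batch, divide the possible values $U\in I$ into intervals, called *cells*. If $m_t(I)$ items with indices in $I$ are stored, there are at most $m_t(I)+1$ cells. Define
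$$g_t(I)=\mathbb E\sum_{\text{cells }C\text{ of }I}\frac{|C|}{\ell}\cdot\frac{|C|^2-1}{12}.$$
The expectation is over the sketch's coins and $U_1,\dots,U_{t-1}$.

Set $V_0=0$. Give each unselected window $I$ of batch $i\le t$ the score $V_{i-1}+g_t(I)$. Let $I_t$ be a window of largest score, and let $V_t$ be that score. The windows depend on the algorithm, but not on its coins or on the values of the $U_t$.

**The mean squared error is at least $V_L$.** Consider a comparison of two items, one of which may be the query. Take the lowest common ancestor of their batches. There are three cases.

- Both items belong to that batch. Their indices decide the outcome.
- Both belong to proper descendants of it. They descend from children placed in different windows, and those windows decide the outcome.
- One is item $p$ of that batch, and the other belongs to a child $t+1$ or to a descendant of that child. The outcome is decided by whether $p\le U_t$. The comparison happens after batch $t$ has ended, so item $p$ was stored at that time.

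Let $C_t$ be the cell of $I_t$ that contains $U_t$. By induction over the comparisons, the coins and $C_1,\dots,C_{t-1}$ determine the run through the end of batch $t$. Likewise, the coins and $C_1,\dots,C_L$ determine the answer.

With the coins fixed, each possible sequence of cells therefore occurs exactly on the product event $\{U_t\in C_t\text{ for all }t\}$. Given the coins and the cells, the $U_t$ are independent and uniform on their cells.

Let $\mathcal T$ be the set of $t$ such that batch $t+1$ is the query or one of its ancestors other than batch $1$. The windows determine $\mathcal T$. Every batch that is not an ancestor of the query lies entirely on one side of it, and the windows determine which side. Hence $R(q)$ equals a constant plus $\sum_{t\in\mathcal T}U_t$. Mean squared error is at least the expected conditional variance, so
$$\mathbb E\,\mathrm{Err}(q)^2\ge\sum_{t\in\mathcal T}\mathbb E\,\frac{|C_t|^2-1}{12}=\sum_{t\in\mathcal T}g_t(I_t)=V_L.$$
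The last equality unrolls the definition of the scores.

**The memory constraint.** For an unselected window $I$, convexity gives $\sum_C|C|^3/\ell\ge\ell^2/(m_t(I)+1)^2$. By Jensen's inequality,
$$12\,g_t(I)+1\ge\frac{\ell^2}{(\mathbb E\,m_t(I)+1)^2}.$$
If $I$ belongs to batch $i+1\le t$, then $0\le g_t(I)\le V_t-V_i$, because $V_t$ is the largest score. Every batch has unselected windows, so $V_t$ is nondecreasing.

Put $u_t=12V_t+t$. This sequence is strictly increasing, and $u_t-u_i\ge12g_t(I)+1$ for each such window. Thus
$$\mathbb E\,m_t(I)+1\ge\frac{\ell}{\sqrt{u_t-u_i}}.$$
Each batch has at least $L^2-L$ unselected windows, and there are at most $L^3$ windows in total. Summing over the unselected windows gives, for every $1\le t\le L$,
$$\sum_{i=0}^{t-1}\frac1{\sqrt{u_t-u_i}}\le\beta:=\frac{s+L^3}{(L^2-L)\,\ell}.$$

**Conclusion.** Our assumptions on $s$ and $n$ give $L/\beta\ge(1-O(1/L))\,n/s$. Apply Lemma A.1 with $r=\lfloor\sqrt L\rfloor$, for which $\arcsin(1-1/r)=\pi/2-O(L^{-1/4})$. Since $L\le(n/s)^2/L$,
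$$12V_L=u_L-L\ge\big(1-O(L^{-1/4})\big)\,\frac{\pi^2}{4}\cdot\frac{n^2}{s^2}.$$
Choose $L$ large enough and put $s_0=L^4$. By averaging, some fixed values of $U_1,\dots,U_L$ give a stream and a query with the claimed error. ∎

### A.5 Proof of Proposition 4.2

Put $k=s-1$. Draw $U$ uniformly from $[0,1]$ and define the targets $(j-1+U)/k$ for $j=1,\dots,k$.

Cut the stream into blocks of length $\lfloor\sqrt n\rfloor$, ignoring any remainder. Hold the first item of each block as a candidate, and score it by the fraction of the rest of its block that lies below it. For each target, keep as its pivot the candidate with the closest score so far. This uses $s$ items. If $j$ pivots lie below $q$, answer $(j-\frac12+U)\,n/k$.

By Hoeffding's inequality for sampling without replacement, with probability $1-o(1)$ every score is within $n^{-1/5}$ of its candidate's normalized rank. The candidates form a uniform sample of about $\sqrt n$ items. So, with probability $1-o(1)$, each target also has a candidate whose normalized rank is within $n^{-1/5}$ of it. On these events, every pivot has normalized rank within $3n^{-1/5}$ of its target.

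Let $z=kR(q)/n-U$. It follows that $j=\lceil z\rceil$ with probability $1-o(1)$, uniformly in $q$. When this holds, the error equals $(\lceil z\rceil-z-\frac12)\,n/k$, a variable that is uniform on $[-n/(2k),\,n/(2k)]$. In all cases the error is $O(n)$. The mean squared error is therefore $(1/12+o(1))\,n^2/k^2$. ∎
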